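# Optimal Regret for Deterministic Contextual Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies contextual Gaussian process (GP) bandits with exact observations, an extension proposed by de Freitas, Smola and Zoghi (2012). For a Matérn prior of smoothness $\nu$ and contexts of dimension $k$, we show that the optimal cumulative regret is $T^{\max(0,\,1-\gamma/k)+o(1)}$, whatever the dimension of the actions. Here $\gamma=\nu$ if $\nu\le2$. If $\nu>2$, then $\gamma=(2\nu-2)\frac{2\nu+k}{4\nu+k-4}$ for worst-case context sequences and $\gamma=(2\nu-2)\frac{2\nu+k+2}{4\nu+k-2}$ for random contexts. Random contexts can therefore be polynomially easier, and for them the threshold between finite and polynomial regret is $k=\max(\nu,\sqrt{5\nu^2-4}-\nu)$. The bounds match whenever $\nu\le3$ or $k\le6$. In all other cases they match once an arbitrarily small fraction of the contexts is left out of the regret.

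## 1 Introduction

Let $f:\mathcal C\times\mathcal X\to\mathbb R$ be a function of a context $c\in\mathcal C=[0,1]^k$ and an action $x\in\mathcal X=[0,1]^d$, where $k,d\ge1$. In round $t$ a learner is shown $c_t$, chooses $x_t$, and observes the exact value of $f$ at $z_t=(c_t,x_t)$. It tries to minimize the cumulative regret
$$R_T=\sum_{t\le T}r(z_t),\qquad r(c,x)=\max_{x'\in\mathcal X}f(c,x')-f(c,x).$$
For example, $c$ may describe a problem instance, $x$ the parameters of a deterministic solver, and $f$ the quality of its output.

Without contexts, exact observations make smooth problems very easy. De Freitas et al. (2012) showed that a branch and bound method converges almost exponentially on smooth GP samples, so that its cumulative regret is finite with high probability. They closed by asking for contextual guarantees, and pointed to unpredictable and infrequent contexts as the obstacle. We determine the size of this obstacle, and when finite regret survives it.

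The following heuristic explains the answer. After $T$ rounds the contexts are about $h=T^{-1/k}$ apart, so the reward at a new context can be predicted only to within $h^\nu$. The learner cannot ask for the same context twice, and this prediction error acts as noise. When $\nu\le2$, it is also the loss per round.

When $\nu>2$ one can do better, because the loss is quadratic in the error of $\nabla_xf$. Consider a window of contexts of side $H>h$, which receives $m=(H/h)^k$ rounds. Near the optimal actions in this window, $\nabla_xf$ is a polynomial up to an error $\Delta=H^{\nu-1}$. A learner who knows that polynomial loses $m\Delta^2$ in the window. To measure it, the learner must occasionally step a distance $\eta$ away from its best guess, at cost $\eta^2$, with $\eta\Delta$ larger than the prediction error. Solving $\eta^2=m\Delta^2$ and $\eta\Delta=h^\nu$ gives the exponent for worst-case sequences.

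Random contexts offer more. The closest two in the window are only $hm^{-1/k}$ apart, and at the second of them the prediction error falls to $h^\nu m^{-1/k}$. A learner who saves its experiments for such coincidences obtains the better exponent. The main difficulty in proving this is that the maximizer of a GP sample jumps, degenerates and meets the boundary as the context varies.

Contextual GP bandits were introduced by Krause and Ong (2011), with noise. For noisy problems with similarity, smoothness or concavity assumptions, see Slivkins (2014), Hu et al. (2019), Li et al. (2019) and Akhavan et al. (2024). In the last two papers, concavity removes $d$ from the exponent. We assume no concavity.

The closest noise-free result we know is that of Iwazaki (2025). He bounds the sum of posterior standard deviations along any query sequence and notes that this applies to contextual and Bayesian problems. In our setting it gives GP-UCB a regret of $T^{\max(0,\,1-\nu/(k+d))}$ up to logarithms. Some comparisons for $d=3$, ignoring factors $T^{o(1)}$, are as follows.

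| $\nu$ | $k$ | Earlier bound | Optimal, worst-case sequence | Optimal, random contexts |
|---|---|---|---|---|
| 3/2 | 1 | $T^{5/8}$ | finite | finite |
| 3/2 | 2 | $T^{7/10}$ | $T^{1/4}$ | $T^{1/4}$ |
| 5/2 | 3 | $T^{7/12}$ | $T^{1/9}$ | $T^{1/11}$ |
| 7/2 | 4 | $T^{1/2}$ | $T^{1/56}$ | finite |

Several ingredients have precedents. Close pairs of covariates are known to affect minimax rates for treatment effects (Gao and Han, 2020; Kennedy et al., 2022). A context-dependent baseline is treated as a nuisance by Krishnamurthy et al. (2018), and Kirschner and Krause (2018) direct exploration to where the noise is low. Our volume argument is of the kind used in contextual search (Lobel et al., 2018). Grill et al. (2018) counted the near-optimal points of a Brownian path.

## 2 Contextual Gaussian process bandits

### 2.1 Gaussian processes

Put $\mathcal Z=\mathcal C\times\mathcal X$ and $D=k+d$. We take $f$ to be a centred stationary GP on $\mathbb R^D$ whose spectral density lies between two constant multiples of $(1+|\omega|^2)^{-\nu-D/2}$. This includes all anisotropic Matérn kernels. The reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space of order $\nu+D/2$, with an equivalent norm. For every non-integer $s<\nu$, the Hölder norm $\|f\|_s=\|f\|_{C^s(\mathcal Z)}$ is almost surely finite.

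We use three standard Gaussian facts (see Bogachev, 1998).

- **(F1)** If $\phi_1,\dots,\phi_n\in\mathcal H$ and $\sum\|\phi_i\|_{\mathcal H}^2\le1$, then $f$ has the law of $f_0+\sum\xi_i\phi_i$, where the $\xi_i$ are independent standard normals, independent of $f_0$.
- **(F2)** For $0<\delta<1$, we have $\mathbb P(f+\phi\in S)\le \exp(\|\phi\|_{\mathcal H}^2/2\delta)\,\mathbb P(f\in S)^{1-\delta}$. This follows from the Cameron–Martin formula and Hölder's inequality.
- **(F3)** Given finitely many adaptively chosen exact linear observations, $f$ is Gaussian. The posterior standard deviation of a linear functional $\ell(f)$ is the supremum of $\ell(\phi)$ over those $\phi$ in the unit ball of $\mathcal H$ on which all the observed functionals vanish.

The contexts are independent of $f$, and we consider two models for them.

- In model $\iota=0$ they form an arbitrary fixed sequence, unknown to the learner.
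- In model $\iota=1$ they are independent draws from an arbitrary unknown distribution $\mu$.

Define
$$\gamma_\iota(\nu)=\begin{cases}\nu,&\nu\le2,\\[2pt] (2\nu-2)\dfrac{2\nu+k+2\iota}{4\nu+k+2\iota-4},&\nu\ge2.\end{cases}$$

### 2.2 Surrogates for optimization

Fix a non-integer $s$ slightly below $\nu$, with $s>2$ if $\nu>2$, and a radius $L$. In place of posterior confidence intervals we use the sets
$$\mathcal F_t=\{g:\|g\|_s\le L,\ g(z_u)=f(z_u)\text{ for }u<t\},$$
$$\mathcal E_t=\{e:\|e\|_s\le2L,\ e(z_u)=0\text{ for }u<t\}.$$
Both are compact in the uniform norm. They define a *width* and a *relevant set*,
$$w_t(z)=\max_{e\in\mathcal E_t}e(z),\qquad \mathcal R_t(c)=\bigcup_{g\in\mathcal F_t}\operatorname*{argmax}_xg(c,x),$$
as well as the largest relevant width and the largest possible regret,
$$W_t(c)=\max_{x\in\mathcal R_t(c)}w_t(c,x),\qquad \bar r_t(c,x)=\max_{g\in\mathcal F_t}\Big[\max_{x'}g(c,x')-g(c,x)\Big].$$
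All of these are non-increasing in $t$.

Let $x^*=x^*(c)$ maximize $f(c,\cdot)$, and write $z^*(c)=(c,x^*)$. Suppose $\|f\|_s\le L$. Then $f\in\mathcal F_t$, so $x^*\in\mathcal R_t(c)$. If $x$ maximizes $g(c,\cdot)$ for some $g\in\mathcal F_t$, then $e=g-f$ lies in $\mathcal E_t$ and
$$r(c,x)\le e(c,x)-e(c,x^*)\le2W_t(c).\tag{1}$$
The same substitution shows that every $x\in\mathcal X$ satisfies
$$r(c,x)\le\bar r_t(c,x)\le r(c,x)+w_t(c,x)+W_t(c).\tag{2}$$

### 2.3 Our algorithm

Level $j$ has resolution $h=h_j=2^{-j}$. Round $t$ uses the levels $1\le j\le J_t=\lceil k^{-1}\log_2(t+1)\rceil$. When $s>2$, we attach the following scales to each level:
$$\beta=\frac{2s-4}{4s+k+2\iota-4},\quad H=h^{1-\beta},\quad \Delta=H^{s-1},\quad m=(H/h)^k,\quad \eta=\sqrt m\,\Delta.\tag{3}$$
We omit the subscript $j$ when the level is fixed. Direct computation gives
$$\Delta^2=h^{\gamma_\iota(s)},\qquad \eta\Delta=h^{s+\iota\beta},\qquad \eta\le h,\qquad h^s/\eta^2=h^{\beta(k/2-\iota)}.\tag{4}$$

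By default the algorithm plays the widest relevant action. It departs from this only when a nearby action is certainly cheap and is much wider.

> **Algorithm 1 (Bound and Probe).** Input: $s$, $L$, $\iota$, and the constant $K$ of Lemma 2. In round $t$:
>
> 1. **Bound.** Let $\hat x_t$ maximize $w_t(c_t,\cdot)$ over $\mathcal R_t(c_t)$, and put $\hat z_t=(c_t,\hat x_t)$.
> 2. **Look for a probe.** An action $x$ is a *probe of level $j$* if
> $$|x-\hat x_t|\le H_j,\qquad \bar r_t(c_t,x)\le\eta_j^2,\qquad w_t(c_t,x)>K\big(W_t(c_t)+\Delta_j|x-\hat x_t|\big).$$
> 3. **Play.** Toss a fair coin. If it shows heads and there is a probe of some level $j\le J_t$, play a probe of the smallest such level. Otherwise play $\hat x_t$.
>
> If $s<2$ or $k\le2$, always play $\hat x_t$. If $\mathcal F_t$ is empty, play arbitrarily.

Ties are broken measurably. The algorithm does not search for close pairs of contexts. A close pair makes $W_t(c_t)$ small, and this can trigger a probe.

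## 3 Analysis

The letter $C$ denotes positive constants that may change from line to line. They may depend on the prior, $s$, $L$ and other fixed constants, but not on the level, the round or the contexts. We write $\mathbb E_LY=\mathbb E[Y\mathbf 1\{\|f\|_s\le L\}]$.

For $0<\sigma\le1$, a *$\sigma$-cube* is a closed cell $Q$ of the regular grid on $\mathcal Z$ with $\lceil1/\sigma\rceil$ cells per side. Its $\sigma$-neighbourhood in $\mathcal Z$ is $Q^+$.

### 3.1 Approximation results

The first three lemmas are deterministic. The first says that the learner's knowledge of a cube can improve substantially only a logarithmic number of times.

**Lemma 1 (Phases).** *For each $\sigma$-cube $Q$, the rounds can be split into at most $C\log(2/\sigma)$ consecutive phases with the following properties. Whether round $t$ starts a phase is determined by $z_1,\dots,z_{t-1}$. If $t\le t'$ are in the same phase, then for each $e\in\mathcal E_t$ there is $e'\in\mathcal E_{t'}$ such that, on $Q^+$,*
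$$|e-K_0e'|\le C\sigma^s\quad\text{and, if } s>1,\quad|\nabla(e-K_0e')|\le C\sigma^{s-1}.$$
*Here $K_0$ depends only on $s$ and $D$.*

**Lemma 2 (Counting).** *There is a constant $K\geq1$ for which the following hold.*

1. *At most $C\log(2/\sigma)$ rounds have $z_t$ in a given $\sigma$-cube and $w_t(z_t)>\sigma^s$.*
2. *At most $Cj$ probes of level $j$ are played with $\hat z_t$ in a given $H_j$-cube.*

The next lemma supplies the right notion of a close pair when the optimal action is irregular. A semialgebraic set has *bounded complexity* if the number and degrees of its defining polynomials are bounded in terms of $s$ and $D$.

**Lemma 3 (Close pairs).** *Let $s>1$, $h\le H$ and $0<\tau\le1$. Let $\Gamma$ be a semialgebraic subset of an $H$-cube, of bounded complexity and dimension at most $k$. Suppose that $w_t\le Bh^s$ on a set $S\subseteq\Gamma$, for a constant $B$. Then $S$ can be split into at most $C(H/h)^k\tau^{-k}$ parts, on each of which every $e\in\mathcal E_t$ oscillates by at most $\tau h^s$.*

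We turn to the geometry of the sample. For $s>2$ put $\theta=\min(1,s-2)$. The *margin* $\lambda(c)$ is the largest $\lambda\in[0,1]$ such that

- $r(c,x)\ge\lambda|x-x^*|^2$ for all $x\in\mathcal X$, and
- every coordinate of $x^*$ lies in $\{0,1\}\cup[\lambda,1-\lambda]$.

It vanishes at ties and at degenerate maxima.

**Proposition 4 (Near-optimal cubes).** *Fix a constant $B$.*

1. *The number $Y$ of $\sigma$-cubes containing a point with $r\le B\sigma^{\min(s,2)}$ satisfies $\mathbb E_LY\le C\sigma^{-k-\delta}$. Here $\delta=0$ if $\nu>2$, and $\delta\to0$ as $s\uparrow\nu$ if $\nu\le2$.*
2. *If $s>2$, the number $Y_\lambda$ of $\sigma$-cubes containing a point with $r(c,x)\le B\sigma^s$ and $\lambda(c)\le\lambda$ satisfies*
$$\mathbb E_LY_\lambda\le C\sigma^{-k}\big(\lambda+\sigma^\theta\log(2/\sigma)\big).$$
3. *If $s>2$, then $\mathbb E_L\mathbf 1\{\lambda(c)\le\lambda\}\le C\lambda$ for each fixed $c$.*

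Our last approximation result concerns a single context. Let $s>2$ and $k\ge3$, and put
$$\gamma'=\min(\gamma_\iota(s),s+1),\qquad\lambda_j=C_0h_j^{\gamma'-s},$$
where $C_0$ is a large constant. Fix a level $j$ and a number $\lambda\in[\lambda_j,1]$, and set
$$\rho=\min\big(h,\ \eta/(2\sqrt\lambda)\big).$$
For a context with $\lambda(c)\ge\lambda$, let $\mathcal T(c)$ be the union of all segments in $\mathcal X$ that start at $x^*$ and on which $r(c,\cdot)\le\lambda\rho^2$. This set lies within distance $\rho$ of $x^*$. Define
$$A_t(c)=\sup\{|e(c,x)-e(c,x^*)|:e\in\mathcal E_t,\ x\in\mathcal T(c)\}.$$
Thus $A_t$ measures uncertainty about differences of rewards, whereas $W_t$ measures uncertainty about rewards. It too is non-increasing in $t$.

**Proposition 5 (Exploit or probe).** *Let $C_0$ be large enough. Suppose that $\|f\|_s\le L$, $\lambda(c)\ge\lambda\ge\lambda_j$ and $W_t(c)\le h^s$. Put $G=(A_t(c)+\Delta\rho)/(\rho\sqrt\lambda)$.*

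1. *If $r(c,x)\le2h^s$ and $e\in\mathcal E_t$, then $|e(c,x)-e(c,x^*)|\le CG\sqrt{r(c,x)}$.*
2. *If $x\in\mathcal R_t(c)$ and $e\in\mathcal E_t$, then both $r(c,x)$ and $|e(c,x)-e(c,x^*)|$ are at most $CG^2$.*
3. *If $c_t=c$ and $A_t(c)>5K(W_t(c)+\Delta\rho)$, then a probe of level $j$ exists.*

### 3.2 Finiteness of regret

The upper bound charges each round to the first level at which its context is not yet resolved. Lemma 2 and Proposition 4 count the rounds in which $W_t$ is large. Lemma 3 and the birthday paradox bound the waiting time until a probe reduces $A_t$. Below, $y_+=\max(y,0)$.

**Theorem 6.** *Let $\nu>0$, $k,d\ge1$, $\iota\in\{0,1\}$ and $\alpha,\epsilon\in(0,1)$, and put $\gamma=\gamma_\iota(\nu)$. There are inputs to Algorithm 1 and a constant $A$ such that, for every context sequence ($\iota=0$) or distribution ($\iota=1$), the following hold for all $T$ simultaneously with probability at least $1-\alpha$:*
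$$R_T\le A\,T^{(1-\min(\gamma,\nu+1)/k+\epsilon)_+},\tag{5}$$
*and, if $\nu>2$,*
$$\sum_{t\le T:\ \lambda(c_t)\ge\alpha}r(z_t)\le A\,T^{(1-\gamma/k+\epsilon)_+}.\tag{6}$$

For the converse we use *evenly spread contexts*. In model $\iota=1$ these are uniform on $\mathcal C$. In model $\iota=0$ they are the dyadic points of $[0,1)^k$, listed from coarse to fine.

Let $\Omega_0$ be the event that, for at least one context, no maximizer lies on $\partial\mathcal X$. It has positive probability, because the prior has full support in $C(\mathcal Z)$. Some such restriction is needed: when $\nu>1$, a single vertex is optimal for all contexts with positive probability.

**Theorem 7.** *For evenly spread contexts, every $\epsilon>0$ and every algorithm, even a randomized one that knows $T$ and all the contexts in advance,*
$$\mathbb P\big(\Omega_0\cap\{R_T\le T^{1-\gamma_\iota(\nu)/k-\epsilon}\}\big)\to0\qquad(T\to\infty).$$

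The exponents in (5) and Theorem 7 agree whenever $\min(\gamma,k)\le\nu+1$. We have $\gamma_0\le\gamma_1$, and $\gamma_1\le\nu+1$ is equivalent to $(\nu-3)k\le2\nu+2$. The condition therefore holds for all $k$ when $\nu\le3$, and for all $\nu$ when $k\le6$.

Outside this range we have matching bounds only for the sum in (6). By Proposition 4(3), the expected fraction of rounds that it omits tends to zero with $\alpha$. The proof of Theorem 7 finds its regret on contexts whose margin is bounded below.

Solving $\gamma_\iota(\nu)=k$ gives the threshold for finite regret. Put $k_\iota(\nu)=\nu$ for $\nu\le2$, and for $\nu\ge2$ put
$$k_0(\nu)=\sqrt{(\nu-1)(5\nu-1)}-\nu+1,\qquad k_1(\nu)=\sqrt{5\nu^2-4}-\nu.$$

**Corollary 8.** *Suppose that $\nu\le3$ or $k\le6$, and let $d$ be arbitrary. If $k<k_\iota(\nu)$, then finite cumulative regret is attainable with probability arbitrarily close to one. If $k>k_\iota(\nu)$, then for evenly spread contexts every algorithm has polynomially growing regret on $\Omega_0$.*

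Without contexts, de Freitas et al. (2012) obtain finiteness by summing a decreasing bound on the regret of each round. With contexts this route can fail.

**Proposition 9.** *Let the contexts be independent and uniform, with $\nu>2$ and $k>k_0(\nu)$. For every algorithm and every $a>\gamma_0(\nu)/k$, the event $\Omega_0\cap\{r(z_t)=O(t^{-a})\}$ has probability zero.*

**Remark 10.** For $\nu=7/2$ and $k=4$, finite regret is attainable with uniform contexts, although on $\Omega_0$ no algorithm achieves even $r(z_t)=O(t^{-0.99})$. Exploration has to be concentrated in rare, comparatively expensive rounds.

## 4 Discussion

Finite regret under exact observations extends to contextual problems up to a critical context dimension. The action dimension plays no part in the exponent. For smooth priors, the fastest rate comes from experimenting in the rounds whose reward happens to be unusually predictable. Infrequent contexts cause no further loss in the exponent, since Theorem 6 is uniform over distributions.

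Several questions remain. We do not know whether contexts of very small margin change the exponent when $\min(\gamma,k)>\nu+1$. The factors $T^\epsilon$ leave finiteness undecided when $k=k_\iota(\nu)$. Finally, our results concern regret alone. Algorithm 1 optimizes over Hölder balls, and we make no claim about its computational cost. A version based on the GP posterior would be of practical interest.

## References

Akhavan, A., Lounici, K., Pontil, M., and Tsybakov, A. B. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714, 2024.

Bogachev, V. I. *Gaussian Measures*. AMS, 1998.

de Freitas, N., Smola, A. J., and Zoghi, M. Regret bounds for deterministic Gaussian process bandits. arXiv:1203.2177, 2012.

Gao, Z. and Han, Y. Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471, 2020.

Grill, J.-B., Valko, M., and Munos, R. Optimistic optimization of a Brownian. *NeurIPS*, 2018.

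Hu, Y., Kallus, N., and Mao, X. Smooth contextual bandits: Bridging the parametric and non-differentiable regret regimes. arXiv:1909.02553, 2019.

Iwazaki, S. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006, 2025.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. Minimax rates for heterogeneous causal effect estimation. arXiv:2203.00837, 2022.

Kirschner, J. and Krause, A. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.

Krause, A. and Ong, C. S. Contextual Gaussian process bandit optimization. *NIPS*, 2011.

Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. Semiparametric contextual bandits. *ICML*, 2018.

Li, W., Chen, N., and Hong, L. J. A dimension-free algorithm for contextual continuum-armed bandits. arXiv:1907.06550, 2019.

Lobel, I., Paes Leme, R., and Vladu, A. Multidimensional binary search for contextual decision-making. *Operations Research*, 66, 2018.

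Slivkins, A. Contextual bandits with similarity information. *JMLR*, 15, 2014.

Yomdin, Y. and Comte, G. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

Zhang, Y. and Kileel, J. Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116, 2023.

## 5 Proofs

### 5.1 Approximation results

**Proof of Lemma 1.** Fix $z_0\in Q$, and let $Pe$ be the Taylor polynomial of $e$ at $z_0$ of degree $\lfloor s\rfloor$. Such polynomials form a space of some dimension $n$. Give it the supremum norm on the ball of radius $\sigma$ about $z_0$. The symmetric convex bodies
$$B_t=P\mathcal E_t+\{p:\|p\|\le\sigma^s\}$$
decrease with $t$, and lie between the balls of radii $\sigma^s$ and $C$. Start a new phase whenever the volume has fallen below half its value at the start of the current phase. There are at most $C\log(2/\sigma)$ phases.

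Let $t\le t'$ be in the same phase. Suppose that the support functions of $B_t$ and $B_{t'}$ in some unit direction are $b$ and $b'$. Let $S$ be the volume of the central section of $B_t$ orthogonal to that direction. By Brunn's theorem no parallel section is larger, so $\operatorname{vol}B_{t'}\le2b'S$. The body $B_t$ contains a double cone over this section, so $\operatorname{vol}B_t\ge2bS/n$. Hence $b\le2nb'$, and $B_t\subseteq2nB_{t'}$.

Put $K_0=2n$. Each $e\in\mathcal E_t$ then satisfies $Pe=K_0(Pe'+p)$ for some $e'\in\mathcal E_{t'}$ and some $p$ with $\|p\|\le\sigma^s$. On $Q^+$, the polynomial $p$ and both Taylor remainders are $O(\sigma^s)$. If $s>1$, their gradients are $O(\sigma^{s-1})$. ∎

**Proof of Lemma 2.** Suppose that $t$ and $t+1$ lie in the same phase. Take $e\in\mathcal E_t$ with $e(z_t)=w_t(z_t)$, and the corresponding $e'\in\mathcal E_{t+1}$. Note that $e'(z_t)=0$.

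If $z_t\in Q$, this gives $w_t(z_t)\le C\sigma^s$. So any round in $Q$ with a larger width ends a phase. Covering $Q$ by boundedly many smaller cubes removes the constant and proves part 1.

If $\sigma=H_j$, $\hat z_t\in Q$ and $|x_t-\hat x_t|\le H_j$, the gradient bound gives
$$w_t(z_t)\le(e-K_0e')(\hat z_t)+C\Delta_j|x_t-\hat x_t|\le(1+K_0)W_t(c_t)+C\Delta_j|x_t-\hat x_t|.$$
With $K\ge\max(1+K_0,C)$, every probe counted in part 2 therefore ends a phase. ∎

**Proof of Lemma 3.** We use the following covering theorem (Yomdin and Comte, 2004, Chapter 5; see also Zhang and Kileel, 2023). A semialgebraic subset of $[-1,1]^n$ of dimension at most $k$ can be covered by $C\varepsilon^{-k}$ balls of radius $\varepsilon\le1$. The constant depends only on $n$ and on the number and degrees of the defining polynomials.

It follows that $\Gamma$ meets at most $C(H/h)^k$ of the $h$-cubes. Fix one, rescale it to unit size, and let $S'$ be the part of $S$ inside it. In the new coordinates, $h^{-s}e$ is a polynomial $p_e$ of degree at most $\lfloor s\rfloor$ plus a remainder that is bounded by $C$ and is $C$-Lipschitz. In particular $|p_e|\le C$ on $S'$.

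Consider the restrictions to $S'$ of all polynomials of this degree, with the supremum norm. By Auerbach's lemma, this space has a basis $p_1,\dots,p_n$ of unit vectors whose coordinate functionals have norm one. Hence $p_e=\sum a_ip_i$ on $S'$, with $|a_i|\le C$.

The map $z\mapsto(z,p_1(z),\dots,p_n(z))$ sends $S'$ into $[-1,1]^{D+n}$. It sends the rescaled $\Gamma$ to a semialgebraic set of bounded complexity and dimension at most $k$. Cover the image of $S'$ by $C\tau^{-k}$ balls of radius $\tau/C$. Their preimages give the required parts. ∎

**Proof of Proposition 4.** Fix a cell $V$ of the grid on $\mathcal C$. We count the cubes lying over $V$, and then sum over the $O(\sigma^{-k})$ choices of $V$.

*Part 1, $\nu\le2$.* Fix $c_0\in V$, and let $X(f)$ be a measurably chosen maximizer of $f(c_0,\cdot)$. For each cube $Q$ over $V$, choose a point $z_Q=(c_0,x_Q)\in Q$. Put $b=2\nu-s$. Since $b>\nu$, the function $\phi_Q(z)=-|z-z_Q|^b$, cut off smoothly outside $\mathcal Z$, has $\mathcal H$-norm at most $C$.

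Suppose that $\|f\|_s\le L$ and that $(c,x)\in Q$ has $r(c,x)\le B\sigma^s$. Put $s_1=\min(s,1)$. Hölder continuity of $f$ (if $s<1$) or of $\nabla_cf$ (if $s>1$) gives, for all $x'$,
$$f(c_0,x')-f(c_0,x)\le C\sigma^{s_1}(\sigma+|x'-x|)^{s-s_1}.$$
Take $x'=X(f+\phi_Q)$, and let $R=\max(\sigma,|x'-x_Q|)$. Comparing $x'$ with $x$ shows that $R^b\le C\sigma^{s_1}R^{s-s_1}$. Hence $R\le C\sigma^{1-\delta_1}$, where $\delta_1=2(\nu-s)/s_1$.

Let $p_Q=\mathbb P(|X(f)-x_Q|\le C\sigma^{1-\delta_1})$. Counting overlaps gives $\sum_Qp_Q\le C\sigma^{-d\delta_1}$. By (F2) and Hölder's inequality, the expected count over $V$ is at most $C\sum_Qp_Q^{1-\delta_1}\le C\sigma^{-2d\delta_1}$.

*Part 1, $\nu>2$.* By (F1), for any $x_0\in\mathcal X$ we may write, on $\mathcal Z$,
$$f=f_0+\xi\cdot(x-x_0)-\zeta|x-x_0|^2.\tag{7}$$
Here $\xi_1,\dots,\xi_d,\zeta$ are independent normals of a fixed positive variance, independent of $f_0$.

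If $r(c,x)\le B\sigma^2$, then $|\partial_{x_i}f(c,x)|\le C\sigma$ for each coordinate $x_i\in[\sigma,1-\sigma]$. Consider a cube for which exactly $n$ action coordinates stay in this interval. Applying (7) at its centre shows that it is counted with probability at most $C\sigma^n$. There are at most $C\sigma^{-n}$ such cubes over $V$.

*Part 2.* We may assume that $\sigma$ is small. Let $F$ be a face of $\mathcal X$, possibly a vertex or $\mathcal X$ itself. Let $I$ be its set of fixed coordinates, and $\nabla_F$ the gradient in the free action coordinates. For $z=(c,x)\in\mathcal C\times F$, define:

- $n_i(z)$, for $i\in I$, as the outward derivative of $f$, and $n(z)=\min(1,\min_{i\in I}n_i(z))$;
- $b(z)$ as the distance of the free coordinates from $\{0,1\}$, with $b=1$ if there are none;
- $\Lambda(z)=\min(1,\inf_yq(z,y))$, the infimum being over $y\ne0$ with $x+y\in\mathcal X$.

Here
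$$q(z,y)=\frac{f(z)+\nabla_Ff(z)\cdot y-f(c,x+y)}{|y|^2}=\sum_{i\in I}\frac{n_i(z)|y_i|}{|y|^2}-\int_0^1(1-u)\frac{y^\top\nabla_x^2f(c,x+uy)\,y}{|y|^2}\,du.$$

We first prove a continuity bound. If $z,z'\in\mathcal C\times F$ are $O(\sigma)$ apart, and $n(z),b(z)$ exceed a large multiple of $\sigma$, then
$$|\Lambda(z)-\Lambda(z')|\le C\big(\sigma/n(z)+(\sigma/b(z))^\theta\big).\tag{8}$$
Indeed, if $y$ is admissible at $z$, then $(1-C\sigma/b)y$ is admissible at $z'$. Under this substitution the integral term, which is bounded, changes by $O((\sigma/b)^\theta)$. The sum changes by a factor $1+O(\sigma/n+\sigma/b)$, and it is bounded whenever $q\le1$. Exchanging $z$ and $z'$ proves (8).

Now suppose that $r(c,x)\le B\sigma^s$ and $\lambda(c)\le\lambda$. We claim that there are a face $F$ and a point $z'=(c,x')\in\mathcal C\times F$ with $|x'-x|\le C\sigma$ such that
$$|\nabla_Ff(z')|\le C\sigma,\qquad n(z')\ge0,\qquad\text{and either } b(z')\le\lambda\text{ or }|\Lambda(z')|\le\lambda+C\sigma^\theta.\tag{9}$$
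In both cases below, $F$ is the face containing $x'$ in its relative interior.

If $|x-x^*|\le(\sqrt B+1)\sigma$, take $x'=x^*$. Then $\nabla_Ff(z')=0$, $n(z')\geq0$ and $\lambda(c)=\min(\Lambda(z'),b(z'))$, so (9) holds.

Otherwise, let $x'$ maximize $f(c,\cdot)-\sigma^{s-2}|\cdot-x|^2$. Then $|x'-x|\le\sqrt B\sigma$. The first-order conditions give $\nabla_Ff(z')=2\sigma^{s-2}(x'-x)_F$ and $n(z')\ge0$. For admissible $y$ and $i\in I$ we have $(x'_i-x_i)y_i\le0$, so maximality gives $q(z',y)\ge-\sigma^{s-2}$. The choice $y=x^*-x'$ has $|y|\ge\sigma$ and gives $q(z',y)\le|\nabla_Ff(z')|/|y|\le C\sigma^{s-2}$. This proves the claim.

Move $z'$ to a nearest grid point $z_0$ of $\mathcal C\times F$. By (8) and (9), we have $|\nabla_Ff(z_0)|\le C\sigma$, and at $z_0$ one of the following holds:

- $b\le\lambda+C\sigma$;
- $|n|\le C\sigma$;
- $b,n\ge\sigma$ and $|\Lambda|\le C(\lambda+\sigma/n+(\sigma/b)^\theta)$.

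Apply (7) at $z_0$. Given $f_0$, the entries of $\nabla_Ff$ and the $n_i$ are independent with bounded densities. Given also $\xi$, the variable $\inf_yq(z_0,y)$ is a translate of $\zeta$. The event just described therefore has probability at most
$$C\sigma^{\dim F}\Big(\mathbf 1\{b\le\lambda+C\sigma\}+\lambda+\sigma\log(2/\sigma)+\min(1,\sigma/b)^\theta\Big).$$
Sum over the faces, and over the $O(\sigma^{-\dim F})$ grid points of each face that lie over $V$. Each grid point accounts for boundedly many cubes. The expected count over $V$ is thus at most $C(\lambda+\sigma^\theta\log(2/\sigma))$.

*Part 3.* If $\lambda(c)\le\lambda$, the cube containing $z^*(c)$ is counted in part 2. Apply the last bound to a cell $V\ni c$ and let $\sigma\to0$. ∎

**Proof of Proposition 5.** We have $0<\gamma'-s\le\theta$ and $\gamma'\le\gamma_\iota(s)$. So $\lambda_j\le\lambda\le1$ implies
$$\lambda\ge C_0h^\theta,\qquad\lambda\ge C_0\Delta^2/h^s,\tag{10}$$
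and it forces $h$ to be as small as we wish when $C_0$ is large. By (4) and $k\geq3$, we have $h^s\le h^{\beta/2}\eta^2$. Since $\lambda\rho^2=\min(\lambda h^2,\eta^2/4)$, we may assume that $18h^s\le\lambda\rho^2$ and $2h\le H$.

*Part 1.* Let $y=x-x^*\ne0$ and $r_0=r(c,x)$. Then $|y|\le\sqrt{r_0/\lambda}\le\rho/3$. By the definition of the margin, $x^*+uy$ stays in $\mathcal X$ for $u\ge0$ as long as $|uy|\le2h$. In this range, Taylor's theorem and (10) give
$$|r(c,x^*+uy)-a_1u-a_2u^2|\le Ch^\theta u^2|y|^2\le u^2r_0$$
for some $a_1\ge0$ and $a_2$. Taking $u=1$ gives $a_1+a_2\le2r_0$. Taking $u=2$ and using $r\ge0$ gives $a_1+2a_2\ge-2r_0$. Hence $a_1\le6r_0$ and $a_2\le2r_0$, so
$$r(c,x^*+uy)\le9\max(1,u^2)\,r_0.$$

Put $u_*=\rho\sqrt\lambda/(3\sqrt{r_0})\ge1$. The segment $0\le u\le u_*$ has length at most $\rho/3$ and lies in $\mathcal T(c)$. On it, the function $u\mapsto e(c,x^*+uy)-e(c,x^*)$ is bounded by $A_t(c)$. It differs from a polynomial of degree at most $\lfloor s\rfloor$ by a remainder of size $C\rho^s$, whose derivative is at most $C\rho^s/u_*$.

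By Markov's inequality for polynomials, the derivative of this function is at most $C(A_t(c)+\rho^s)/u_*$ in absolute value. Integrate over $[0,1]$ and use $\rho^s\le\Delta\rho$.

*Part 2.* By (1), part 1 applies and gives $r(c,x)\le CG\sqrt{r(c,x)}$. This bounds $r(c,x)$. Applying part 1 again bounds the difference.

*Part 3.* Put $v=K(W_t(c)+2\Delta\rho)$. By (10),
$$v\le K(h^s+\eta h^{s/2})\le\eta^2/4.$$
The width at $x^*$ is at most $W_t(c)\le v$. Since $A_t(c)-W_t(c)>2v$, the width exceeds $2v$ somewhere in $\mathcal T(c)$. By continuity along a segment, it equals $2v$ at some $x\in\mathcal T(c)$.

Both $x$ and $\hat x_t$ lie within $\rho$ of $x^*$, so $|x-\hat x_t|\le2\rho\le H$. By (2), $\bar r_t(c,x)\le\eta^2/4+3v\le\eta^2$. Finally, $w_t(c,x)>v\geq K(W_t(c)+\Delta|x-\hat x_t|)$. So $x$ is a probe. ∎

### 5.2 Finiteness of regret

**Proof of Theorem 6.** Take $s$ close to $\nu$, and then $L$ such that $\mathbb P(\|f\|_s>L)\le\alpha/2$. The global steps below control the widths. The local steps control the differences of rewards near the maximizer.

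**Global.**

**G₁: the cases without probes.** Suppose that $\hat x_t$ is played, and that $i\ge1$ is the first level with $W_t(c_t)>h_i^s$. Then $w_t(z_t)>h_i^s$, and $r(z_t)\le Ch_i^s$ by (1). Lemma 2(1) and Proposition 4(1) bound the expected number of such rounds by $Cih_i^{-k-\delta}$.

Rounds with $W_t(c_t)\le h_{J_t}^s$ cost at most $2h_{J_t}^s$, and at most $h_j^{-k}$ rounds have $J_t=j$. So if $s<2$ or $k\le2$,
$$\mathbb E_LR_T\le C\sum_{j\le J_T}j\,h_j^{s-k-\delta}.\tag{11}$$
This is bounded when $k\le2<s$. Until the concluding step, we now assume that $s>2$ and $k\ge3$.

**G₂: the cost of probes.** A probe of level $j$ has regret at most $\eta_j^2\le H_j^2$, and lies within $H_j$ of $\hat z_t$. By Lemma 2(2) and Proposition 4(1),
$$\mathbb E_L\#\{\text{probes played at level }j\}\le CjH_j^{-k}.\tag{12}$$
Their expected total regret is at most $Cj\eta_j^2H_j^{-k}=Cjh_j^{\gamma_\iota(s)-k}$.

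**G₃: rounds with a large width.** For $\lambda\ge\lambda_j$ we claim that
$$\mathbb E_L\#\{t:W_t(c_t)>h_j^s,\ \lambda(c_t)<2\lambda\}\le Cj^2\lambda h_j^{-k}.\tag{13}$$
Each coin is independent of everything that precedes it. So it suffices to count the rounds with tails and double the result. In those rounds $\hat x_t$ is played. Arguing as in G₁ with Proposition 4(2) gives the bound $C\sum_{i\le j}ih_i^{-k}(\lambda+ih_i^\theta)$. This implies (13), because $k>\theta$ and $\lambda_j\ge h_j^\theta$.

**Local.** Fix a level $j$ and a power of two $\lambda\in[\lambda_j,1]$. Define $\rho$ and $A_t$ from them as in Section 3.1. Put
$$\mathcal C_\lambda=\{c:\lambda\le\lambda(c)<2\lambda\},\qquad \mathcal G_t(a)=\{c\in\mathcal C_\lambda:W_t(c)\le h^s,\ A_t(c)\le a\},$$
$$N(a)=\mathbb E_L\#\{t:J_t\ge j,\ c_t\in\mathcal C_\lambda\setminus\mathcal G_t(a)\}.$$
The sets $\mathcal G_t(a)$ increase with $t$. We shall show that, for a constant $C_*$,
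$$N(C_*\Delta\rho)\le Cj^4\lambda h^{-k}.\tag{14}$$

**L₁: a first bound.** Put $a_0=5K(h^s+\Delta\rho)$. Consider a round counted by $N(a_0)$ in which $W_t(c_t)\le h^s$. By Proposition 5(3), a probe of level at most $j$ is played in it with probability $1/2$.

By (10) and $\eta^2\geq h^s$, we have $\lambda\ge\Delta^2/\eta^2=1/m$, so $H^{-k}\le\lambda h^{-k}$. Now (12) and (13) give
$$N(a_0)\le Cj^2\lambda h^{-k}.$$
This proves (14) if $\Delta\rho\ge h^s/2$. By (4), that is always the case when $\iota=0$ or $\rho=h$. It remains to treat
$$\iota=1,\qquad\rho=\frac{\eta}{2\sqrt\lambda},\qquad\tau:=\frac{\Delta\rho}{h^s}=\frac{h^\beta}{2\sqrt\lambda}<\frac12.\tag{15}$$

**L₂: an improvement step.** Suppose that $\Delta\rho\le a\le Ch^s$, and put $\bar a=\Delta\rho+a^2/\eta^2$. We show in L₂–L₄ that, for a large constant $C_1$,
$$N(C_1\bar a)\le3N(a)+Cj^4\lambda h^{-k}.\tag{16}$$

Condition on $f$. Fix an $H$-cube $Q=Q_{\mathcal C}\times Q_{\mathcal X}$, and let $\mathcal S$ consist of the $c\in\mathcal C_\lambda$ with $z^*(c)\in Q$. Points on common faces are assigned to one cube only.

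Consider a phase of $Q$, restricted to the rounds with $J_t\ge j$, and let $t_0$ be its first round. Put
$$U=\{c\in\mathcal S:A_{t_0}(c)>C_1\bar a\}.$$
The gradient bound in Lemma 1 gives, throughout the phase,
$$A_t(c)\ge(C_1-C)\,\bar a/K_0\qquad(c\in U).\tag{17}$$

A round of the phase with $c_t\in\mathcal S\setminus\mathcal G_t(C_1\bar a)$ has either $W_t(c_t)>h^s$ or $c_t\in U$. Over all cubes and phases, rounds of the first kind contribute at most $N(a)$.

Let $t_1$ be the first round of the phase, if any, with $\mu(U\cap\mathcal G_{t_1}(a))\ge\mu(U)/2$. Before $t_1$ we have $\mu(U)\le2\mu(\mathcal S\setminus\mathcal G_t(a))$. All these sets are determined before $c_t$ is drawn. So the visits to $U$ before $t_1$ contribute at most $2N(a)$ in total.

From $t_1$ on, the expected number of visits to $U$ within the phase is at most twice that to the fixed set
$$U'=U\cap\mathcal G_{t_1}(a).$$
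It remains to count the visits to $U'$, and we may assume that $\mu(U')>0$.

**L₃: a close pair triggers a probe.** Let $P$ be the Taylor polynomial of $f$ of degree $\lfloor s\rfloor$ at a point of $Q$. For $c\in Q_{\mathcal C}$, let $\pi(c)$ be the lexicographically first maximizer of $P(c,\cdot)$ on $Q_{\mathcal X}$. By quantifier elimination, the graph $\Gamma$ of $\pi$ is semialgebraic of bounded complexity. It has dimension $k$.

On $Q$ we have $|\nabla(f-P)|\le C\Delta$. For $c\in\mathcal S$ this gives
$$r(c,\pi(c))\le C\Delta|\pi(c)-x^*|,\qquad\text{and hence}\qquad r(c,\pi(c))\le C\Delta^2/\lambda\le h^s,$$
where the last step uses (10) with $C_0$ large.

Now let $c\in U'$ and $e\in\mathcal E_{t_1}$. Proposition 5 applies with $G\le4a/\eta$, and $\Delta/\sqrt\lambda\le2a/\eta$ by (15). Its first two parts give
$$|e(c,x)-e(c,x^*)|\le Ca^2/\eta^2\qquad\text{for }x\in\mathcal R_{t_1}(c)\cup\{\pi(c)\}.\tag{18}$$
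In particular, $w_{t_1}(c,\pi(c))\le Ch^s$ on $U'$. By Lemma 3, we can split $U'$ into
$$M\le Cm\tau^{-k}\le Cm^2\lambda^{k/2}$$
parts, on each of which $e(c,\pi(c))$ oscillates by at most $\Delta\rho$. This partition is determined at the start of round $t_1$.

Suppose that $t_1\le u<t$ are rounds of the phase, that $c_u$ and $c_t$ lie in the same part, and that the coin shows tails in round $u$. Every $e\in\mathcal E_t$ then vanishes at $\hat z_u$. Pass from $\hat z_u$ to $(c_u,\pi(c_u))$, then to $(c_t,\pi(c_t))$, and then to any relevant action at $c_t$. By (18) and the oscillation bound,
$$W_t(c_t)\le C\bar a,$$
with $C$ independent of $C_1$. If $C_1$ is large, (17) and Proposition 5(3) show that a probe of level $j$ exists. So if the coin shows heads in round $t$, a probe of level at most $j$ is played.

**L₄: waiting for close pairs.** From $t_1$ on, the successive visits to $U'$ are independent draws from $\mu(\cdot\mid U')$, with independent coins. Divide them into blocks of $\lceil2\sqrt M\rceil+1$ visits.

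A block contains two visits to the same part with probability at least $1/2$. This is the birthday bound, which holds for every distribution on $M$ parts because the uniform one minimizes the chance of a repeat. With probability at least $1/8$, a block therefore contains such a pair with tails followed by heads. By L₃, that block contains either the end of the phase or a probe of level at most $j$.

These probes have $\hat z_t\in Q^+$, so Lemma 2(2) allows at most $Cj^2$ of them. There are at most $Cj$ phases. The expected number of visits still to be counted for $Q$ is thus at most $Cj^3\sqrt M\le Cj^3m\lambda^{3/4}$, using $k\ge3$.

By Proposition 4(2), the expected number of cubes with $\mathcal S\ne\varnothing$ is at most $CjH^{-k}(\lambda+H^\theta)$. Since $\beta\le\min(\theta,1/2)$, and $\lambda>h^{2\beta}$ by (15), we have $H^\theta\le h^{\beta/2}\le\lambda^{1/4}$. Multiplying the two counts gives $Cj^4\lambda h^{-k}$, which proves (16).

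Finally, $a^2/\eta^2\le Ch^{\beta/2}a$ whenever $a\le Ch^s$. Starting from $a_0$, two applications of (16) therefore reach the threshold $C(\Delta\rho+h^{s+\beta})$. By (15) this is at most $C_*\Delta\rho$, and (14) follows.

**Summation.** Say that round $t$ *passes level $j$* if $W_t(c_t)\le h_j^s$ and, in case $c_t$ belongs to a class $\mathcal C_\lambda$ with $\lambda\ge\lambda_j$, also $A_t(c_t)\le C_*\Delta\rho$. Put
$$\ell_j(c)=h_j^{\gamma'}/(\lambda(c)+\lambda_j).$$
If the round passes, then $r(\hat z_t)\le C\ell_j(c_t)$. This follows from Proposition 5(2) when $c_t$ belongs to such a class, and from (1) otherwise.

We have $\ell_{j-1}\le C\ell_j$ and $r\le C\ell_1$. Considering the first level that is not passed gives
$$r(\hat z_t)\le C\ell_{J_t}(c_t)+C\sum_{j\le J_t}\ell_j(c_t)\,\mathbf 1\{t\text{ does not pass level }j\}.$$
For the first term, Proposition 4(3) gives $\mathbb E_L\ell_j(c_t)\le Cjh_j^{\gamma'}$. For the second, sum over $t$. Apply (14) to each of the $O(j)$ classes, and (13) with $\lambda=\lambda_j$ to the remaining contexts. Adding the cost of the probes from G₂, we obtain
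$$\mathbb E_LR_T\le C\sum_{j\le J_T}j^5h_j^{\gamma'-k}.\tag{19}$$

If $\lambda(c_t)\ge\alpha$, passing level $j$ gives $r(\hat z_t)\le C_\alpha\Delta_j^2$. The same calculation therefore bounds the expectation of the sum in (6) by (19), with $\gamma_\iota(s)$ in place of $\gamma'$.

**Conclusion.** As $s\uparrow\nu$, the exponents in these bounds approach those of the theorem, or are already in the bounded range. When the power of $h_j$ is positive, the series converges and Markov's inequality bounds the total regret. Otherwise, apply Markov's inequality at $T=1,2,4,\dots$ with an additional factor $T^{\epsilon/2}$, and take a union bound. Monotonicity in $T$ gives (5) and (6). ∎

### 5.3 Lower bounds

**Proof of Theorem 7.** Take $s$ close to $\nu$, and put $h=T^{-1/k}$ and $\delta=(\nu-s)/k$. "With high probability" will mean outside an event whose probability tends to zero, uniformly over algorithms.

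For a rational cube $V_0\subseteq\mathcal C$ and an integer $M$, let $\Omega_1$ be the event that $\|f\|_s\le M$ and the following hold for $c\in V_0$:

- $r(c,x)\ge1/M$ whenever $x$ is within $1/M$ of $\partial\mathcal X$;
- if $\nu>2$, then $r(c,x)\ge|x-x^*(c)|^2/M$ for all $x$, and $\|x^*\|_{C^{s-1}(V_0)}\le M$.

These countably many events cover $\Omega_0$ almost surely. Indeed, the contexts with no boundary maximizer form an open set. When $\nu>2$, almost every context has positive margin by Proposition 4(3), and the implicit function theorem applies near such a context. It therefore suffices to work on one event $\Omega_1$.

Let $\mathcal D$ denote the contexts, the algorithm's randomness and all $T$ observations. Let $v$ be the first coordinate direction of the actions. Let $\psi$ be a smooth function with values in $[0,1]$, equal to $1$ on the ball of radius $1/2$ and vanishing outside the open unit ball.

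**The case $\nu>2$.** The idea is that low regret confines the queries to a smooth surface, and then the gradient across that surface remains uncertain.

Define $H,\Delta,m,\eta$ by (3). Place at least $H^{-k}/C$ disjoint balls $V$ of radius $H$, called windows, in $V_0$. Write $c_V$ for the centre of $V$, and $I_V=\{t\le T:c_t\in V\}$. A round is *central* if $|c_t-c_V|\le H/2$ for some window. Put
$$\Pi_t=\prod_{u\ne t:\ |c_u-c_t|<h}\frac{4h}{|c_u-c_t|}\ \ge1.$$

In model $\iota=0$, monotonicity lets us assume that $T$ is a power of $2^k$. The contexts then form a grid, and $\Pi_t=1$. For uniform contexts and $0<p<k$,
$$\mathbb E[\Pi_t^p\mid c_t]\le(1+C_ph^k)^T\le\exp(C_p).\tag{20}$$
Apply Markov's inequality with $p$ close to $k$, together with binomial tail bounds. In both models, the following hold with high probability:

- no ball of radius $h$ contains more than $\log T$ contexts;
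- all but a vanishing fraction of the windows have at least $m/C$ central rounds and satisfy $\max_{t\in I_V}\Pi_t\le m^{\iota/k}T^\delta$.

Call a window *flat* if there is a polynomial map $P:\mathbb R^k\to\mathbb R^d$, of degree at most $s-1$ and with coefficients bounded by a suitable constant, such that
$$\sum_{t\in I_V}\Pi_t^2\,|x_t-P(c_t)|^2\le T^{3\delta}h^{2s}/\Delta^2.\tag{21}$$
Flatness is determined by $\mathcal D$.

*Low regret makes most windows flat.* On $\Omega_1$, the Taylor polynomial $P$ of $x^*$ at $c_V$ satisfies
$$|x_t-P(c_t)|^2\le C(r(z_t)+\Delta^2)\qquad(t\in I_V).\tag{22}$$
Suppose that $R_T\le T\Delta^2$. Then $\sum_{t\in I_V}(r(z_t)+\Delta^2)$ has average at most $Cm\Delta^2=C\eta^2$ over the windows. It is therefore at most $T^{\delta/2}\eta^2$ in all but a vanishing fraction of them. By (4), $m^{2\iota/k}\eta^2=h^{2s}/\Delta^2$. So all but a vanishing fraction of the windows are flat.

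*In a flat window the gradient is uncertain.* Define
$$\phi_0(c,x)=\Delta\,\langle x-P(c),v\rangle\;\psi\Big(\frac{c-c_V}H\Big)\psi\Big(\frac{x-P(c)}H\Big),$$
$$b_t(c,x)=\psi\Big(\frac{c-c_t}h\Big)\psi\Big(\frac{x-x_t}h\Big)\prod_{u\ne t:\ |c_u-c_t|<h}\frac{\langle c-c_u,c_t-c_u\rangle}{|c_t-c_u|^2},$$
and put $\phi=\phi_0-\sum_{t\in I_V}\phi_0(z_t)b_t$.

We have $b_t(z_u)=\mathbf 1\{t=u\}$ and $\nabla_xb_t(z_u)=0$ for all $u$. So $\phi$ vanishes at every query. By (21), $|x_t-P(c_t)|\le T^{3\delta/2}h<H/2$ for $t\in I_V$, provided that $s$ is close to $\nu$. Hence $\partial_v\phi(z_t)=\Delta$ in each central round of $V$.

For an integer $n\geq0$, the Sobolev norm of order $n$ of $\phi_0$ is at most $CH^{s-n+D/2}$. The derivatives of $b_t$ of order $n$ are at most $Ch^{-n}\Pi_t$, and each point lies in at most $\log T$ of their supports. Interpolating between integer orders and using (21) gives
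$$\|\phi\|_{\mathcal H}\le CH^{s-\nu}+Ch^{-\nu}\Big(\log T\sum_{t\in I_V}\Pi_t^2\phi_0(z_t)^2\Big)^{1/2}\le T^{3\delta}$$
for large $T$. By (F3), the standard deviation of $\partial_vf(z_t)$ given $\mathcal D$ is at least $\Delta T^{-3\delta}$. Whatever its posterior mean,
$$\mathbb P\big(|\partial_vf(z_t)|\le\Delta T^{-4\delta}\mid\mathcal D\big)\le T^{-\delta}$$
in every central round of a flat window. With high probability, only $o(T)$ of these rounds have so small a derivative.

On $\Omega_1$ we have $|\partial_vf(z_t)|^2\le C|x_t-x^*(c_t)|^2\le Cr(z_t)$ when $c_t\in V_0$. Thus, with high probability on $\Omega_1$,
$$\text{if at least half of the windows are flat, then } R_T\ge T^{1-9\delta}\Delta^2.\tag{23}$$
The same lower bound holds trivially if $R_T>T\Delta^2$. Since $\Delta^2=T^{-\gamma_\iota(s)/k}$, taking $s$ close to $\nu$ proves the theorem in this case.

**The case $\nu\le2$.** Put $h'=h/\log T$. With high probability, at least $T/C$ contexts lie in $V_0$ and have no other context within distance $h'$. By Markov's inequality, it suffices to show that each such round has $r(z_t)\ge h^\nu T^{-\epsilon/2}$ with high probability on $\Omega_1$, uniformly in $t$. We may assume that $x_t$ is at least $1/M$ from $\partial\mathcal X$.

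Suppose first that $1<\nu\le2$. The function $\langle x-x_t,v\rangle\,\psi((z-z_t)/h')$ vanishes at all queries and has $\mathcal H$-norm at most $C(h')^{1-\nu}$. By (F3), with high probability
$$|\partial_vf(z_t)|\ge g:=h^{\nu-1}T^{-\delta}.$$
A step of length $u$ along the better of $\pm v$ gains at least $gu-Cu^s$. Optimizing over $u$ gives $r(z_t)\ge g^{s/(s-1)}/C$, which suffices when $s$ is close to $\nu$.

Suppose now that $\nu\le1$. For $1\le i\le n=\lceil\delta\log_2T\rceil$, put $\sigma_i=2^{-i}h'$ and
$$X_i(z)=\sigma_i^{-\nu}\big[f(z+\sigma_iv)+f(z-\sigma_iv)-2f(z)\big].$$
The spectral density of $f$ along a line is at most $C|\omega|^{-1-2\nu}$. Therefore
$$|\operatorname{Cov}(X_i(z),X_l(z))|\le\frac C{(\sigma_i\sigma_l)^\nu}\int\frac{\min(1,\sigma_i^2\omega^2)\min(1,\sigma_l^2\omega^2)}{|\omega|^{1+2\nu}}\,d\omega\le C(1+|i-l|)2^{-\nu|i-l|}.$$
So the covariance matrix has bounded operator norm. Use a chi-square tail bound, a union bound over a polynomially fine grid, and Hölder continuity. With high probability, $\sum_iX_i(z)^2\le C\log T$ for all $z\in\mathcal Z$. At least $n/2$ of the variables $X_i=X_i(z_t)$ then lie in $[-B,B]$, for a constant $B$ depending on $\delta$.

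Given $\mathcal D$ and $X_1,\dots,X_{i-1}$, the variable $X_i$ is Gaussian with variance in $[1/C,C]$. The upper bound is the prior variance. The lower bound follows from (F3), using a bump of radius $\sigma_i/2$ centred at $z_t+\sigma_iv$.

If the conditional probability of $|X_i|\le B$ exceeds $1/4$, then the conditional mean is bounded. In that case $X_i\ge1$ has conditional probability at least some constant $p>0$. Hence the bounded variables
$$\mathbf 1\{|X_i|\le B\}-p^{-1}\mathbf 1\{X_i\ge1\}$$
have conditional means at most $1/4$. By Azuma's inequality, their sum is below $n/2$ with high probability. So some $X_i\ge1$, and $r(z_t)\ge\sigma_n^\nu/2\ge h^\nu T^{-2\delta}$. ∎

**Proof of Proposition 9.** We may assume that $a<1$. Work on $\Omega_1$, and on the event that $r(z_t)\le Bt^{-a}$ for all $t$, where $B$ is an integer. Use the scales (3) with $\iota=0$. Choose $s$ so close to $\nu$ that $\gamma_0(s)/k+9\delta<a$.

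Since $k>2$, (20) applies with $p=2$ and gives
$$\mathbb E\sum_{t\le T}\Pi_t^2(Bt^{-a}+\Delta^2)\le CT\Delta^2.$$
For these scales, the right side of (21) is $T^{3\delta}m\Delta^2$. By (22) and Markov's inequality, at least half of the windows are flat with high probability.

The proof of (23) did not use the bound on $\max\Pi_t$. It therefore gives $R_T\ge T^{1-9\delta}\Delta^2$, which contradicts $R_T\le CT^{1-a}$ for large $T$. So the event under consideration has probability zero. A countable union over $B$ and the events $\Omega_1$ completes the proof. ∎
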